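\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Sharp Exponents for the Memory and Recovery Time of Digital Adaptive Controllers for Strict Feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much memory an adaptive controller needs to track commands within $\eps$ on an unknown strict feedback system, and how fast it can recover from abrupt changes. The plant has order $n\ge2$ and known control directions. Its nonlinearities have bounded H\"older norms, of order $\beta\ge1$ in the last equation and one order higher in each preceding equation. Commands have $n$ bounded derivatives. Controllers are deterministic, are updated with a fixed small period, apply bounded input waveforms, and receive $O(\log(1/\eps))$ sensor bits per period. The least memory and the least recovery time both grow as $\eps^{-\kappa}$, where
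\[
\kappa=\min\{1/n,1/\beta\}+\textstyle\sum_{j=1}^{n-1}\min\{j/n,1/\beta\}.
\]
If the first $n-1$ derivatives of the output must also be tracked within $\eps$, the exponent is $n/\beta$, the same as for approximating the unknown function. Thus output tracking is polynomially cheaper than function approximation exactly when $\beta<n$. For $\beta=1$ the exponent falls from $n$ to $(n-1)/2+1/n$. The exponents are attained by a working memory of short maneuvers. The upper bounds require a sufficient actuator range, a small initial error, and moderate changes in the first $n-1$ equations, with thresholds independent of $\eps$.
\end{abstract}

\section{Introduction}

Cognitive science distinguishes two ways of acting on experience. An agent can build a general model of its environment, or it can remember particular episodes and repeat the actions that worked \cite{lengyel,gershman}. Neural network (NN) adaptive control takes the first route: it approximates the unknown dynamics over the whole operating region. This raises two questions. Can a controller with a working memory do provably better? If so, what is the most that any memory can achieve?

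We study these questions for strict feedback systems. Adaptive backstepping for this class goes back to Kanellakopoulos, Kokotovi\'c and Morse \cite{kkm}. NN designs such as \cite{sanner,zhang} replace the parametric model by a function approximator. The cost of approximation is classical. Describing a function of $n$ variables and smoothness $\beta$ to accuracy $\eps$ takes on the order of $\eps^{-n/\beta}$ bits, whatever the representation \cite{kt}. See \cite{pan,mao} for recent uses of this viewpoint for neural networks.

Muthirayan and Khargonekar \cite{mk1,mk2} proposed adding an external working memory to NN adaptive controllers in order to speed up recovery from abrupt changes. In \cite{mk1} they prove a constant factor improvement for a related estimation problem. For strict feedback systems, \cite{mk2} gives a boundedness theorem and simulations in which the settling time drops by about a third. These results leave open how large the memory has to be and how short the recovery can be.

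Zames \cite{zames} advocated a theory of adaptation based on metric complexity. Egerstedt and Brockett \cite{eb} compare the description lengths of open and closed loop programs, and invariance entropy \cite{ck} measures the data rate needed to control a known plant. Xie and Guo \cite{xg} found the largest Lipschitz uncertainty that can be stabilized in a scalar discrete time model, and Yao \cite{yao} recently showed that six stored records suffice there. To our knowledge, the memory needed for accurate tracking on an unknown nonlinear plant of order $n$ has not been determined.

We work with deterministic digital controllers that have a fixed sampling period, under the smoothness and moderate change assumptions of Section~\ref{sec:prel}. Our contributions are:
\begin{itemize}
\item[(i)] \emph{a memory based controller} whose memory and recovery time have the exponent $\kappa$ of the abstract, which is less than $n/\beta$ when $\beta<n$;
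\item[(ii)] \emph{matching lower bounds for all such controllers}, regardless of architecture or computing power;
\item[(iii)] \emph{a separation}: regulating the whole error vector, as Lyapunov analyses of NN designs usually do, has exponent exactly $n/\beta$;
\item[(iv)] \emph{a second controller} that attains the optimal memory exponent while staying near the command, whereas the first leaves the command in order to relearn.
\end{itemize}

The design borrows lattices of motion primitives from motion planning \cite{donald,frazzoli}, repeated trials from iterative learning control \cite{arimoto}, and halving from online learning \cite{littlestone}. The lower bound builds on the packing method of \cite{kt}. There are two new ingredients. The first is a planner that varies the duration of its maneuvers so that it needs only a thin subset of the lattice. The second is a family of perturbations, aligned with the motion, that no bounded input can avoid or average out.

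Section~\ref{sec:prel} states the problem and Section~\ref{sec:arch} describes the architecture. Section~\ref{sec:alg} gives the algorithms and theorems, and Section~\ref{sec:disc} discusses them. All proofs are in the Appendix.

\section{Problem Preliminaries}\label{sec:prel}

\subsection{Problem Setup}

Fix $n\ge2$, $\beta\ge1$ and $L\ge1$. The plant is
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)\,x_{i+1},\quad 1\le i\le n,\qquad x_{n+1}=u,\quad y=x_1 .
\end{equation}
We write $|\cdot|$ for the maximum norm and put $\nu=\lceil\beta\rceil-1$. The $C^\beta$ norm of a function is the largest of the suprema of its derivatives of order $0,\dots,\nu$ and the $(\beta-\nu)$-H\"older constants of its derivatives of order $\nu$. Thus $\beta=1$ means bounded and Lipschitz.

\begin{assumption}\label{as:1}
The unknown functions $f_i,g_i$ have $C^{n-i+\beta}(\R^i)$ norm at most $L$, and $g_i\ge1/L$. The command $y_d$ satisfies $|y_d^{(k)}|\le1$ for $0\le k\le n$.
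\end{assumption}

Call $z=(y,\dot y,\dots,y^{(n-1)})$ the \emph{jet} of $y$, and let $z_d$ be the jet of $y_d$. Repeated differentiation shows that $y^{(i)}$ equals $g_1\cdots g_i\,x_{i+1}$ plus a function of $x_1,\dots,x_i$, and is locally $C^{n-i+\beta}$. Hence $x\mapsto z$ is a global triangular diffeomorphism and
\begin{equation}\label{eq:normal}
\dot z=Az+b\,\big(F(z)+G(z)u\big),\qquad L^{-n}\le G\le L^n .
\end{equation}
Here $Az=(z_2,\dots,z_n,0)^T$ and $b=(0,\dots,0,1)^T$. On any fixed cube of values of $z$, both $|x|$ and the $C^\beta$ norms of $F,G$ are bounded uniformly over the class.

An \emph{abrupt change} replaces the $f_i,g_i$ by other functions that satisfy Assumption~\ref{as:1}. Changes are unannounced and finitely many occur in each bounded interval. The state $x$ stays continuous, but $z$ may jump.

\begin{assumption}\label{as:2}
$|z(0)-z_d(0)|\le\gamma$, and the sizes of the jumps of $z$ in any time interval of length one sum to at most $\gamma$.
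\end{assumption}

Changes of $f_n,g_n$ cause no jump, so their size is not restricted further. The constant $\gamma$ will not depend on the tracking accuracy.

\subsection{Objective and Motivation}

With unlimited bandwidth, high gain can make the error small without any learning. To isolate the value of memory we fix a sampling period $h$ and let the tolerance $\eps$ tend to zero. Put $\ell=\log_2(1/\eps)$ and $I_k=[kh,(k+1)h]$. A \emph{controller} has a memory word $\mu_k\in\{0,1\}^M$, with $\mu_0$ fixed, and operates by
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u|_{I_k}&=\mathrm{Read}_k(\mu_k,\,y_d|_{I_k}), && u \text{ measurable},\ |u|\le U,\\
r_k&=\mathrm{Sense}_k(\mu_k,\,y_d|_{I_k},\,y|_{I_k}), && r_k\in\{0,1\}^{\lfloor B\ell\rfloor},\\
\mu_{k+1}&=\mathrm{Write}_k(\mu_k,\,y_d|_{I_k},\,r_k).
\end{aligned}
\end{equation}
The three maps are arbitrary. They may depend on $\eps$ and on the class of plants, but not on the plant. Everything carried between periods is counted in $M$, including NN weights, external memory and the latest measurement. A sensor that takes a bounded number of bounded samples per period, with resolution a fixed power of $\eps$, fits this model.

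We consider two objectives, each with its own exponent:
\begin{align}
\text{output tracking:}\quad &|y-y_d|\le\eps, & \kappa&=\min\Big\{\frac1n,\frac1\beta\Big\}+\sum_{j=1}^{n-1}\min\Big\{\frac jn,\frac1\beta\Big\};\label{eq:out}\\
\text{state tracking:}\quad &|z-z_d|\le\eps, & \kappa&=\frac n\beta.\label{eq:state}
\end{align}
A \emph{failure} is a time at which the objective does not hold. A controller has \emph{recovery time $T$} if, for every admissible command and every admissible plant history with $J<\infty$ changes, the failures can be covered by $J+1$ intervals of length $T$. The extra interval allows for start-up. An interval need not begin at a change, since a change can remain invisible until the command enters the affected region.

\section{Control Architecture}\label{sec:arch}

The controller consists of a planner, a working memory and a fixed linear feedback. The planner replaces the command by a nearby \emph{plan} $z^*$ made of familiar maneuvers. The memory supplies the input that performs each maneuver. No global approximation of $F$ or $G$ is formed.

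\subsection{Maneuvers}

For a small constant $c>0$, set $\delta=c\eps^{1/\beta}$. Set $\tau=c\eps^{1/n}$ for output tracking and $\tau=c\eps$ for state tracking. In both cases $\tau^n\le\delta$, and
\begin{equation}\label{eq:scales}
\delta_j:=\max\{\tau^j,\delta\}\qquad\text{satisfies}\qquad \Big(\delta_1\prod_{j=1}^{n-1}\delta_j\Big)^{-1}\asymp\eps^{-\kappa}.
\end{equation}
Stored and transmitted numbers are rounded to multiples of $q=\eps^{n+3}$. Time is counted in ticks whose length lies in $[q/2,q]$ and divides $h$.

Let $D_s=\mathrm{diag}(s^n,\dots,s)$ and $\psi_k(\sigma)=(1-\sigma)^{n-k}/(n-k)!$ for $1\le k\le n$. The matrix $H=\int_0^1\psi\psi^Td\sigma$ is positive definite. In the absence of jumps, Taylor's formula reads
\begin{equation}\label{eq:taylor}
z(t+s)=e^{As}z(t)+D_s\int_0^1\psi(\sigma)\,y^{(n)}(t+s\sigma)\,d\sigma .
\end{equation}
A \emph{maneuver} $(p,s,\omega)$ is the task of moving from $p$ to $e^{As}p+D_s\omega$ in time $s$. We attempt it with an input of the form
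\[
u_a(\sigma)=a^T\psi(\sigma)+\mathbf 1_{\{\sigma\ge1/2\}},\qquad a\in\R^n,
\]
where $\sigma\in[0,1]$ is normalized time. The unit step lets the sensor measure $G$. Lemma~\ref{lem:man} below provides a coefficient $a^*(p,s,\omega)$, with $|a^*|\le\bar a$, that performs the maneuver exactly.

During a maneuver, $z^*$ denotes this exact trajectory, for the plant in force when the maneuver begins. The controller knows $z^*$ only at the ends of the maneuver, which we call \emph{knots}.

\subsection{Memory Interface}

Let $Q=D_\tau[-1,1]^n$. From a knot $p$ at time $t$, the planner proceeds as follows.
\begin{enumerate}
\item Find the corner $\bar p\in\delta\Z^n$ with $p\in\bar p+[0,\delta)^n$. Let $\pi(s)=(e^{As}\bar p)_1$. Let $v$ be the least number $2^j\tau^{n-1}$, $j=0,1,\dots$, such that $|\pi'|\le v$ on $[\tau,2\tau]$.
\item Choose a duration $s\in[\tau,2\tau]$, a whole number of ticks depending only on $\bar p$, such that
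\begin{equation}\label{eq:section}
\mathrm{dist}\Big(\pi(s),\ \frac{\tau v}{2n^2}\Z\Big)\le\tau^n .
\end{equation}
\item Choose $\lambda\in D_\tau\Z^n$ such that $p^+:=\lambda+e^{As}(p-\bar p)$ lies in $e^{As}z_d(t)+Q$. Put $\omega=D_s^{-1}(\lambda-e^{As}\bar p)$.
\end{enumerate}
The maneuver $(p,s,\omega)$ ends at $p^+$, and the rounded value of $p^+$ is the next knot. The \emph{key} of the maneuver is $(\bar p,\lambda)$. It determines $s$ and $\omega$.

To start the planner at time $t$, apply these steps to $p=z_d(t)$ to obtain a first knot. This preliminary maneuver is not performed, and we keep $z^*=z_d$ until the first knot. The memory has one slot for each key that can occur afterwards, for any command.

\emph{Discussion}: The plant does not depend explicitly on time, so motions that differ by a time shift can share memory. Step 2 uses this by ending every maneuver near one of a sparse set of output values.

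\subsection{Memory Read and Control Input}

The slot $(\bar p,\lambda)$ holds estimates of $a^*(\cdot,s,\omega)$ on the stencil $\bar p+\delta\{0,\dots,\nu\}^n$. A read returns their tensor product Lagrange interpolant at $p$, clipped to $[-\bar a,\bar a]^n$. Call the result $\hat a$. The control input is
\begin{equation}\label{eq:u}
u=u_{\rm ff}+u_{\rm fb},\qquad u_{\rm fb}=-\theta K\Theta\hat e,\qquad \Theta=\mathrm{diag}(\theta^{n-1},\dots,\theta,1).
\end{equation}
Here $u_{\rm ff}=u_{\hat a}$ during maneuvers and $u_{\rm ff}=0$ otherwise. The gain $\theta$ is a large constant, and $K=L^nb^TX$, where $X>0$ solves $A^TX+XA-Xbb^TX+I=0$.

The sensor measures $e=z-z^*$ at the last knot of each period. The held signal $\hat e$, initially zero, takes this value at the first knot of the next period. So $u_{\rm fb}$ is constant during each maneuver, and its data are at most $2h$ old.

\subsection{Memory Write}

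Suppose that $(p,s,\omega)$ has been attempted with coefficient $\hat a$. Let $\hat\omega$ be the observed value of the integral in \eqref{eq:taylor}. Let $\hat G$ be the jump of $y^{(n)}$ at the midpoint, clipped to $[L^{-n},L^n]$. The corrected coefficient is
\begin{equation}\label{eq:write}
\hat a^+=\hat a+u_{\rm fb}\,b-(\hat GH)^{-1}(\hat\omega-\omega),\qquad\text{clipped to }[-\bar a,\bar a]^n .
\end{equation}

\section{Adaptive Control Algorithm, Stability and Optimality}\label{sec:alg}

\subsection{Control Algorithm with Calibration}

Let $1/h$ be an integer. A \emph{connection} between two points of $\R^n$ over a time interval is the jet of the polynomial of degree at most $2n-1$ that has these jets at the ends. A \emph{transit} is a stretch of plan that follows a connection for one time unit, with $u_{\rm ff}=0$ and knots at the multiples of $h$. The controller runs the following cycle, beginning at time $0$.
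\begin{enumerate}
\item \emph{Calibration.} Restart the plan at the rounded value of $z_d$. For each key and each point $p$ of its stencil, make a transit to $p$ and run $\lceil3\ell\rceil$ laps of a loop of duration one.

The loop begins with the maneuver $(p,s,\omega)$. Its later knots, at times $h,2h,\dots,1$, lie on the connection from the end of this maneuver back to $p$. Consecutive knots are joined by maneuvers. Each maneuver of the loop has a temporary coefficient, which starts at zero and is updated by \eqref{eq:write} on every lap. After the last lap, store the coefficient of $(p,s,\omega)$.
\item \emph{Return.} Make a transit in which $z^*-z_d$ follows the connection from its rounded current value to zero. Then start the planner.
\item \emph{Tracking.} Follow the planner, reading coefficients from memory. Once $\lceil3\ell\rceil$ time units have passed, the sensor reports in each period whether a failure occurred. If one did, a new cycle begins at the end of that period.
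\end{enumerate}

The analysis rests on three lemmas. In them and in the proofs of the upper bounds, $C$ depends only on $n,\beta,L$, while $C'$ may also depend on $\theta,h,c$. The tolerance $\eps$ is always taken small after all constants have been fixed.

\begin{lemma}\label{lem:man}
Let $R$ be a number depending only on $n$. There are $s_0,\bar a>0$ such that the following holds for every plant in Assumption~\ref{as:1}. Each maneuver with $|p|,|\omega|\le R$ and $s\le s_0$ is performed exactly by an input $u_{a^*}$ with $|a^*|\le\bar a$. The map $p\mapsto a^*(p,s,\omega)$ has $C^\beta$ norm at most $C$.
\end{lemma}

\begin{lemma}\label{lem:plan}
The planner is well defined. Its knots satisfy $p-z_d(t)\in(2^n+2)Q$, and $|\omega|$ is bounded in terms of $n$. There are at most $C'\eps^{-\kappa}\ell$ keys.
\end{lemma}

By Lemma~\ref{lem:plan}, the connections above and their derivatives are bounded in terms of $n$. By \eqref{eq:taylor}, so are the vectors $\omega$ in the loops. We fix $R$ large enough to cover all these bounds. Then \eqref{eq:taylor} also gives
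\begin{equation}\label{eq:shadow}
z^*(t)-z_d(t)\in CQ\qquad\text{while the planner runs.}
\end{equation}
Define the \emph{defect} $d=F(z^*)+G(z^*)u_{\rm ff}-\dot z_n^*$, using the current plant. We always have $|d|\le C$. On a maneuver during which no change occurs,
\begin{equation}\label{eq:defect}
d=G(z^*)(\hat a-a^*)^T\psi,\qquad\text{so}\qquad C^{-1}|\hat a-a^*|\le\sup|d|\le C|\hat a-a^*| .
\end{equation}
For a signal $w$, let $\|w\|_t$ be the essential supremum of $2^{-(t-t')}|w(t')|$ over $t'\le t$. Set $e=0$ before time $0$, write $\Delta e$ for the jumps of $e$, and put
\[
\Gamma(t)=\sum_{t'\le t}2^{-(t-t')}|\Theta\,\Delta e(t')|,\qquad E(t)=\Gamma(t)+\theta^{-1}\|d\|_t+\eps^2 .
\]
Note that $2^{-(t-t')}E(t')\le E(t)$ for $t'\le t$.

\begin{lemma}\label{lem:fb}
Let $\theta$ be large, let $h\le\min\{s_0,\theta^{-2}\}$, and let $\gamma$ be small in terms of $\theta$. Then $|e|\le1/2$, $\Gamma\le1$ and $|u|\le C\theta$ at all times. Moreover:
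\begin{itemize}
\item[(a)] $|e(t)|\le CE(t)$;
\item[(b)] if a maneuver ends at time $t$ and no change occurs during it, then $|\hat a^+-a^*|\le CE(t)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:upper}
Fix either objective \eqref{eq:out} or \eqref{eq:state}, with its exponent $\kappa$. There are $h_0,\gamma,U,B>0$, depending only on $n,\beta,L$, such that the following holds under Assumptions~\ref{as:1} and~\ref{as:2}. For every $h\le h_0$ with $1/h$ an integer and all sufficiently small $\eps$, the algorithm above is a controller of the form \eqref{eq:ctrl} with memory and recovery time
\[
M\le C'\eps^{-\kappa}\ell^2,\qquad T\le C'\eps^{-\kappa}\ell^2 .
\]
The state $x$ is bounded by a constant independent of $\eps$ and of the number of changes.
\end{theorem}

\subsection{Limits for All Controllers}

Neither exponent can be improved. This is already so for the plants
\begin{equation}\label{eq:sub}
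y^{(n)}=f(z)+u,\qquad \|f\|_{C^\beta}\le1,\qquad z(0)=z_d(0)=0,
\end{equation}
which satisfy both assumptions and have $x=z$.

\begin{theorem}\label{thm:lower}
Fix either objective, with its exponent $\kappa$, and any $h\in(0,1]$ and $U,B>0$. There is $c_1>0$ such that, for all sufficiently small $\eps$, every controller \eqref{eq:ctrl} has the following properties.
\begin{itemize}
\item[(a)] If $M\le c_1\eps^{-\kappa}$, then some fixed plant \eqref{eq:sub} and some admissible command produce failures in infinitely many periods. This holds even without the limit on sensor bits.
\item[(b)] Whatever $M$ is, some fixed plant \eqref{eq:sub} and some admissible command produce two failures at least $c_1\eps^{-\kappa}/\ell$ apart. Hence $T\ge c_1\eps^{-\kappa}/\ell$.
\end{itemize}
\end{theorem}

\subsection{Control Algorithm without Calibration}\label{sec:online}

Calibration suspends tracking. The optimal memory exponent can also be reached by running the planner from time $0$ onwards and writing only when a maneuver goes unexpectedly. We keep \eqref{eq:u} and change the read and write operations.

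\emph{Read.} For each key and each coordinate $k$, the \emph{candidates} are the polynomials in $p-\bar p$ of degree at most $\nu$ whose coefficients are multiples of $q$ bounded by a large constant. Their values are rounded and clipped to $[-\bar a,\bar a]$. The memory holds a list, initially empty, of strict inequalities on these values. The read $\hat a_k$ is a median of the values at $p$ of the candidates that satisfy the list.

\emph{Write.} For the $i$th maneuver, of duration $s_i$, the sensor computes
\[
\rho_i=|\hat a^+-\hat a|,\qquad \bar\rho_i=\max\{\rho_i,\,2^{-s_i}\bar\rho_{i-1}\}\ \text{ rounded up},\qquad\bar\rho_0=0 .
\]
The maneuver is a \emph{surprise} if $\rho_i\ge\max\{\alpha,2^{-s_i}\bar\rho_{i-1}\}$, where $\alpha$ is a large constant multiple of $\delta^\beta$. In each period the sensor reports the first surprise that ends there, ignoring one that began before the latest write.

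For the reported surprise choose $k$ with $|\hat a_k^+-\hat a_k|=\rho_i$. Add to the corresponding list the requirement that the value at $p$ lie strictly on the same side of $\hat a_k$ as $\hat a_k^+$ does. If no candidate satisfies the list, erase it. Registers of $O(\ell)$ bits carry $\bar\rho$ and the data of an unfinished maneuver into the next period.

\begin{theorem}\label{thm:online}
Under the hypotheses of Theorem~\ref{thm:upper}, with suitable constants, this controller has $M\le C'\eps^{-\kappa}\ell^3$ and keeps $|z-z_d|\le1$ at all times. If there are $J$ changes, failures occur in at most $C'(J+1)\eps^{-\kappa}\ell^3$ periods.
\end{theorem}

By Theorem~\ref{thm:lower}(a), the memory exponent here is optimal. We do not claim that the count of failed periods is optimal, and those periods need not be consecutive.

\section{Discussion}\label{sec:disc}

\subsection{Illustration using a Second Order System}

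Consider $\ddot y=f(y,\dot y)+g(y,\dot y)u$ with Lipschitz $f$ and $g$. A model of accuracy $\eps$ takes about $\eps^{-2}$ bits. An output tolerance of $\eps$, however, leaves a velocity tolerance of order $\sqrt\eps$. The planner spends this freedom on using only about $\eps^{-1/2}$ velocities at its knots. At speed $v$ it places knots only at positions about $v\sqrt\eps$ apart. Summing over velocities gives $O(\eps^{-1}\ell)$ keys.

Up to logarithms, an arbitrary Lipschitz dependence on position and velocity therefore costs no more memory than one Lipschitz function of a single variable. Table~\ref{tab} lists other cases.

\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ in the least memory and the least recovery time}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $n=2$ & $n=3$ & $n=4$ & $n=6$\\ \hline
$\beta=1$, output tracking & $1$ & $4/3$ & $7/4$ & $8/3$\\
$\beta=1$, state tracking & $2$ & $3$ & $4$ & $6$\\ \hline
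$\beta=2$, output tracking & $1$ & $7/6$ & $3/2$ & $13/6$\\
$\beta=2$, state tracking & $1$ & $3/2$ & $2$ & $3$\\ \hline
\end{tabular}
\end{table}

\subsection{The Mechanism of the Improvement}

The gain comes from letting the contents of the memory shape the motion. A controller that makes the whole error vector small gives up this freedom. By Theorem~\ref{thm:lower}, no network, update law or attention mechanism can then bring its exponent below $n/\beta$. The price of the smaller exponent is a rapidly varying input and larger errors in the derivatives of the output.

In \cite{mk2} it is suggested that memory helps most when a change is not large. In the worst case, small amplitude alone is not enough. The functions used to prove Theorem~\ref{thm:lower} have supremum norm $O(\eps)$, and the proof of part (b) applies equally to a change from $f=0$ to one of them at any sampling instant.

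Our results are worst case and asymptotic in $\eps$, and we report no simulations. They do not cover randomized controllers or persistent noise. They apply to the continuous time design of \cite{mk2} only through its implementations of the form \eqref{eq:ctrl}.

\section{Conclusion}

For deterministic digital control of strict feedback systems under Assumptions~\ref{as:1} and~\ref{as:2}, we found the exponents of the least memory and of the least recovery time. Tracking the full state costs as much as approximating the unknown dynamics. Tracking the output costs polynomially less exactly when the smoothness $\beta$ is below the order $n$. A working memory of maneuvers attains this saving, and no other architecture in the model improves on it by more than logarithmic factors.

\begin{thebibliography}{99}\small
\bibitem{lengyel} M. Lengyel and P. Dayan. Hippocampal contributions to control: the third way. \emph{Advances in Neural Information Processing Systems} 20, 2007.
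\bibitem{gershman} S. J. Gershman and N. D. Daw. Reinforcement learning and episodic memory in humans and animals: an integrative framework. \emph{Annual Review of Psychology} 68, 2017.
\bibitem{kkm} I. Kanellakopoulos, P. V. Kokotovi\'c and A. S. Morse. Systematic design of adaptive controllers for feedback linearizable systems. \emph{IEEE Trans. Automatic Control} 36, 1991.
\bibitem{sanner} R. M. Sanner and J.-J. E. Slotine. Gaussian networks for direct adaptive control. \emph{IEEE Trans. Neural Networks} 3, 1992.
\bibitem{zhang} T. Zhang, S. S. Ge and C. C. Hang. Adaptive neural network control for strict-feedback nonlinear systems using backstepping design. \emph{Automatica} 36, 2000.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{pan} Y. Pan, C. Hutter and H. B\"olcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.
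\bibitem{mao} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357.
\bibitem{mk1} D. Muthirayan and P. P. Khargonekar. Memory augmented neural network adaptive controllers: performance and stability. arXiv:1905.02832.
\bibitem{mk2} D. Muthirayan and P. P. Khargonekar. Memory augmented neural network adaptive controller for strict feedback nonlinear systems. arXiv:1906.05421.
\bibitem{zames} G. Zames. Adaptive control: towards a complexity-based general theory. \emph{Automatica} 34, 1998.
\bibitem{eb} M. Egerstedt and R. W. Brockett. Feedback can reduce the specification complexity of motor programs. \emph{IEEE Trans. Automatic Control} 48, 2003.
\bibitem{ck} F. Colonius and C. Kawan. Invariance entropy for control systems. \emph{SIAM J. Control Optim.} 48, 2009.
\bibitem{xg} L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automatic Control} 45, 2000.
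\bibitem{yao} S. Yao. Universal stabilization with six records. arXiv:2611.33762.
\bibitem{donald} B. Donald, P. Xavier, J. Canny and J. Reif. Kinodynamic motion planning. \emph{J. ACM} 40, 1993.
\bibitem{frazzoli} E. Frazzoli, M. A. Dahleh and E. Feron. Maneuver-based motion planning for nonlinear systems with symmetries. \emph{IEEE Trans. Robotics} 21, 2005.
\bibitem{arimoto} S. Arimoto, S. Kawamura and F. Miyazaki. Bettering operation of robots by learning. \emph{J. Robotic Systems} 1, 1984.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:man}}

Let $z$ be the trajectory from $p$ under $u_a$. By \eqref{eq:taylor}, the maneuver is performed exactly if and only if
\begin{equation}\label{eq:fix}
a=(G(p)H)^{-1}\big(\omega-\Omega_0(p)-\Omega_1(p,a)\big)=:\Phi(p,a),
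\end{equation}
where
\[
\Omega_0=\int_0^1\psi\,\big[F(p)+G(p)\mathbf 1_{\{\sigma\ge1/2\}}\big]d\sigma,\qquad
\Omega_1=\int_0^1\psi\,\big[F(z)-F(p)+(G(z)-G(p))u_a\big]d\sigma .
\]
Take $\bar a=2+\sup|(G(p)H)^{-1}(\omega-\Omega_0(p))|$, the supremum being over all plants and all $|p|,|\omega|\le R$.

For $|a|\le\bar a$ and small $s$ we have $|z-p|\le Cs\le1$. By Gronwall's inequality, $z$ is $Cs$-Lipschitz in $a$. Hence $\Omega_1$ is bounded by $Cs$ and is $Cs$-Lipschitz in $a$. For $s\le s_0$, the map $\Phi(p,\cdot)$ is therefore a $1/2$-contraction of $[-\bar a,\bar a]^n$ into its interior. Let $a^*$ be its fixed point.

Solutions of an equation that is uniformly $C^\beta$ in the state and parameters are $C^\beta$ in the initial state and parameters. So $\Phi$ has $C^\beta$ norm at most $C$, and $a^*$ is $C$-Lipschitz in $p$. If $\beta>1$, the identity $\partial_pa^*=(I-\partial_a\Phi)^{-1}\partial_p\Phi$ gives the $C^\beta$ bound by induction on the order of differentiation. \qed

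\subsection{Proof of Lemma~\ref{lem:plan}}

We argue by induction along the knots. Suppose that $p-z_d(t)\in(2^n+2)Q$, which is true at the start. Then $|\bar p|\le2$ and $v\le C$.

\emph{The duration.} If $v=\tau^{n-1}$, every $s$ satisfies \eqref{eq:section}. Otherwise $\max|\pi'|>v/2$ on $[\tau,2\tau]$. Markov's inequality for polynomials of degree less than $n$ gives $\max|\pi'|\le n^2(\max\pi-\min\pi)/\tau$ on this interval. So $\pi$ takes a value in $(\tau v/2n^2)\Z$ there. Moving to an adjacent tick changes $\pi$ by at most $Cq\le\tau^n$. Thus step 2 is possible.

\emph{The next knot.} By \eqref{eq:taylor}, $z_d(t+s)-e^{As}z_d(t)\in2^nQ$. Step 3 and the bound $q\le\tau^n$ put the next knot in $z_d(t+s)+(2^n+2)Q$. Since $e^{As}D_\tau=D_\tau e^{As/\tau}$, we have $e^{As}Q\subset8Q$. Therefore
\begin{equation}\label{eq:W}
\lambda-e^{As}\bar p=p^+-e^{As}p\in WQ,\qquad W=1+8(2^n+2).
\end{equation}
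This gives $|\omega|\le W$. It also shows that each corner has at most $(2W+1)^n$ keys.

\emph{The number of corners.} The next knot is within $C\delta$ of $\lambda\in D_\tau\Z^n$. By \eqref{eq:section} and \eqref{eq:W},
\[
|\lambda|\le C,\qquad \mathrm{dist}\Big(\lambda_1,\frac{\tau v}{2n^2}\Z\Big)\le C\tau^n\le C\delta,\qquad |\lambda_2|\le|\pi'(s)|+W\tau^{n-1}\le Cv .
\]
Fix $v$ and consider the corner of that knot. Its first coordinate has at most $C\min\{1/(\tau v),1/\delta\}$ possible values. Its second has at most $C(1+v/\delta_{n-1})$. For $k\ge3$, its $k$th has at most $C/\delta_{n-k+1}$.

If $v\ge\delta_{n-1}$, the product of the first two counts is at most
\[
C\min\{1/\tau,v/\delta\}/\delta_{n-1}\le C/(\delta_1\delta_{n-1}).
\]
If $v<\delta_{n-1}$, then $\delta_{n-1}=\delta$ because $v\ge\tau^{n-1}$. The product is then at most $C/\delta$, which obeys the same bound. There are $O(\ell)$ values of $v$, so \eqref{eq:scales} completes the proof. \qed

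\subsection{Proof of Lemma~\ref{lem:fb}}

Put $\eta=\Theta e$ and $\hat\eta=\Theta\hat e$, so that $|e|\le|\eta|$. As long as $|e|\le1$, the state $z$ stays in a cube that depends only on $n$. Between jumps, \eqref{eq:normal} and \eqref{eq:u} give
\begin{equation}\label{eq:eta}
\dot\eta=\theta(A-G(z)bK)\eta+b\,\big[\theta G(z)K(\eta-\hat\eta)+w+d\big].
\end{equation}
Here $w=F(z)-F(z^*)+(G(z)-G(z^*))u_{\rm ff}$ satisfies $|w|\le C|\eta|$. For every $g\ge L^{-n}$,
\[
(A-gbK)^TX+X(A-gbK)=-I+(1-2gL^n)Xbb^TX\le-I .
\]
So the transition matrix of the first term in \eqref{eq:eta} has norm at most $C\exp(-\theta(t-t')/C)$. For large $\theta$, variation of constants yields
\[
\|\eta\|_t\le C\Gamma(t)+C\|\eta-\hat\eta\|_t+C\theta^{-1}(\|\eta\|_t+\|d\|_t).
\]
The signal $\hat\eta$ is a value of $\eta$ at most $2h$ old, with an error of at most $\theta^{n-1}q\le\eps^2$. Integrating \eqref{eq:eta} over this delay gives
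\[
\|\eta-\hat\eta\|_t\le C\Gamma(t)+Ch\big(\theta\|\eta\|_t+\theta\|\eta-\hat\eta\|_t+\|d\|_t\big)+\eps^2 .
\]
Since $h\theta\le\theta^{-1}$, for large $\theta$ these two inequalities imply
\begin{equation}\label{eq:iss}
\|\eta\|_t+\|\hat\eta\|_t\le CE(t).
\end{equation}

The plan jumps by at most $q$ at each rounding. It jumps by at most $C\tau$ when the planner is started or stopped, which happens a bounded number of times per unit time. With Assumption~\ref{as:2}, this gives $\Gamma\le C\theta^{n-1}(\gamma+\tau)$. Also $|d|\le C$.

Taking $\theta$ large, and then $\gamma$ and $\eps$ small, makes $\Gamma\le1$ and makes the right side of \eqref{eq:iss} at most $1/2$. Single jumps of $e$ are less than $1/4$, so $|e|$ never reaches $1$. Thus \eqref{eq:iss} holds for all time. This proves (a) and the bound on $u$.

For (b), note that $b^T\psi=1$. The input actually applied is therefore $u_a$ with $a=\hat a+u_{\rm fb}b$. Subtracting the integrals in \eqref{eq:taylor} for $z$ and $z^*$, we get
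\[
\Big|\hat\omega-\omega-\int_0^1G(z)\psi\psi^Td\sigma\,(a-a^*)\Big|\le C\sup|e|+Cq,
\]
the supremum being over the maneuver. Up to rounding, $\hat G$ is the value of $G(z)$ at the midpoint. Since $|\dot z|\le C\theta$, we have $|G(z)-\hat G|\le C\theta h\le C/\theta$ throughout the maneuver. Clipping does not increase the distance to $a^*$, so \eqref{eq:write} gives
\[
|\hat a^+-a^*|\le C\sup|e|+C\theta^{-1}|a-a^*|+Cq .
\]
By \eqref{eq:defect}, $|a-a^*|\le C\|d\|_t+C\theta\|\hat\eta\|_t$. Now \eqref{eq:iss} proves (b).

The proof used only that the coefficients $\hat a$ are bounded, and not how they are read. So the lemma also holds for the controller of Section~\ref{sec:online}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:fb} bounds $u$ and $z$, and hence $x$. In each period the sensor sends one value of $e$, at most two pairs $(\hat\omega,\hat G)$, and one failure bit. This takes at most $B\ell$ bits.

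Each slot takes $O(\ell)$ bits. The temporary coefficients, counters and data of the current maneuver or transit take $C'\ell$ bits in total. Lemma~\ref{lem:plan} therefore gives $M\le C'\eps^{-\kappa}\ell^2$. Calibration spends time $O(\ell)$ on each key, so it lasts at most $C'\eps^{-\kappa}\ell^2$.

We claim that no failure is reported in a cycle until a change has occurred after the beginning of that cycle. Assume that no such change has occurred.

\emph{The stored coefficients are accurate.} Consider a loop that starts at time $t_0$, and put $d_m=\|d\|_{t_0+m}$. There are no jumps during the loop, so $\Gamma(t_0+m)\le2^{-m}$. For $m\ge1$, Lemma~\ref{lem:fb}(b) shows that every coefficient computed in lap $m$ has error at most
\[
CE(t_0+m)\le C(2^{-m}+d_m/\theta+\eps^2).
\]
By \eqref{eq:defect}, a bound of the same form holds for $|d|$ during lap $m+1$. For large $\theta$ it follows that
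\[
d_{m+1}\le\tfrac12d_m+C(2^{-m}+\eps^2).
\]
As $d_1\le C$, we get $d_m\le C(m2^{-m}+\eps^2)$. After $\lceil3\ell\rceil$ laps the stored coefficient is within $C\eps^2$ of $a^*$.

\emph{The objective holds.} Interpolation on a stencil reproduces polynomials of degree at most $\nu$. Its Lebesgue constant on the cube $\bar p+[0,\delta)^n$ depends only on $n$ and $\nu$. Comparing $a^*(\cdot,s,\omega)$ with its Taylor polynomial at $\bar p$, and using Lemma~\ref{lem:man}, we find that every read has error at most $C(\delta^\beta+\eps^2)$.

After the waiting time in step 3 of the cycle, we therefore have $\|d\|_t\le C(\delta^\beta+\eps^2)$. The only recent jumps are roundings, so $\Gamma(t)\le C\eps^2+C\theta^{n-1}q/\tau\le C\eps^2$. Lemma~\ref{lem:fb}(a) and \eqref{eq:shadow} give
\begin{equation}\label{eq:final}
|y-y_d|\le C(\tau^n+\delta^\beta+\eps^2),\qquad |z-z_d|\le C(\tau+\delta^\beta+\eps^2).
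\end{equation}
The bound that belongs to the chosen objective is at most $C(2c\eps+\eps^2)$. This is less than $\eps$ for small $c$, which proves the claim.

So a change occurs between the beginnings of any two consecutive cycles, and there are at most $J+1$ cycles. Every failure lies in the period that triggers a cycle, or in the calibration, return or waiting time of a cycle. For each cycle these form one interval of length at most $C'\eps^{-\kappa}\ell^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct $2^N$ plants, with $N\asymp\eps^{-\kappa}$, such that one memory word can handle at most $2^{N/2}$ of them. In this proof $C$ may depend on $n,\beta,h,U$, but not on the large constant $C_*$ introduced next.

\emph{Step 1: scales.} Redefine $\delta=C_*\eps^{1/\beta}$. Let $\tau=\max\{C_*\eps^{1/n},\delta\}$ for output tracking and $\tau=\delta$ for state tracking. Put $\Delta_k=\max\{\tau^{n-k+1},\delta\}$, so that $\delta\le\Delta_1\le\dots\le\Delta_n=\tau$.

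If a plant \eqref{eq:sub} has no failure in a period, then throughout that period
\begin{equation}\label{eq:confine}
|z_k-z_{d,k}|\le (C/C_*)\,\Delta_k,\qquad1\le k\le n .
\end{equation}
For state tracking this follows from $\eps\le\delta/C_*$. For output tracking, we have $|y-y_d|\le\eps$ and $|(y-y_d)^{(n)}|\le U+2$. On any subinterval of length $\eps^{1/n}$, the Taylor polynomial of $y-y_d$ of degree $n-1$ at an endpoint is then bounded by $(U+3)\eps$. Equivalence of norms on polynomials gives $|(y-y_d)^{(k-1)}|\le C\eps^{(n-k+1)/n}$, and \eqref{eq:confine} follows.

\emph{Step 2: the plants.} On $\{z_2>0\}$ we use coordinates that describe velocity as a function of position. For a solution of $\dot y=V(y)$, put $w_k=V^{(k-2)}(y)$ for $2\le k\le n$. The chain rule gives
\[
z_2=w_2,\qquad z_k=w_2^{k-2}w_k+(\text{a fixed polynomial in }w_2,\dots,w_{k-1})\quad(k\ge3).
\]
These identities define $w_k$ as a smooth function of $z_2,\dots,z_k$ on $\{z_2>0\}$.

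Let $v\le1/2$ be a small positive constant depending on $n$ and $h$. Let $\mathcal P$ be the set of polynomials $P$ of degree at most $n-2$ such that
\[
(P-v)^{(k-2)}(0)\in10\Delta_k\Z\cap[-v/8,v/8],\qquad2\le k\le n .
\]
They satisfy $|P-v|\le3v/8$ on $[-1,1]$. They also have the following separation property. If $P\ne P'$, take the largest $k$ at which these coefficients differ. Then $(P-P')^{(k-2)}$ is a constant of modulus at least $10\Delta_k$.

Let $\mathcal S=\{j\in\Z:|j\tau|\le vh/32\}$ and $N=|\mathcal P||\mathcal S|$. Then $|\mathcal S|\ge vh/(32\tau)$ and
\[
N\asymp\tau^{-1}\prod_{k=2}^n\Delta_k^{-1}\asymp\eps^{-\kappa}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For $P\in\mathcal P$ and $j\in\mathcal S$ define
\[
\varphi_{P,j}(z)=\chi\Big(\frac{8(z_1-j\tau)}{\tau}\Big)\prod_{k=2}^n\chi\Big(\frac{w_k(z)-P^{(k-2)}(z_1)}{\Delta_k}\Big),
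\]
extended by zero to $z_2\le0$. By the separation property, these functions have disjoint supports. The supports lie in a fixed compact subset of $\{z_2>0\}$, so the derivatives of order $m\le\nu+1$ are bounded by $C\delta^{-m}$. Interpolating between orders $\nu$ and $\nu+1$ shows that
\[
f_\xi=c_0\delta^\beta\sum_{P,j}\xi_{P,j}\,\varphi_{P,j},\qquad\xi\in\{0,1\}^{\mathcal P\times\mathcal S},
\]
has $C^\beta$ norm at most $1$, for a constant $c_0>0$ independent of $C_*$.

\emph{Step 3: the test commands.} Fix a smooth $\zeta$ supported in $(-1/2,1/2)$ with $\zeta^{(n-2)}=5$ on $[-1/3,1/3]$. For $P\in\mathcal P$ and $S\subset\mathcal S$ let
\[
V(y)=P(y)+\tau^{n-1}\sum_{j\in\mathcal S\setminus S}\zeta(y/\tau-j).
\]
On $[-1,1]$ we have $v/2\le V\le2v$, and the derivatives of $V$ up to order $n-1$ are bounded in terms of $n$.

Measure time from the middle of a period. Let $\dot Y=V(Y)$ and $Y(0)=0$. The \emph{test command} $(P,S)$ is $y_d(t)=\chi(4t/h)Y(t)$. We have $|Y|\le vh$, and each derivative of $Y$ of order $1,\dots,n$ is $V(Y)$ times a bounded factor. So the test command is admissible when $v$ is small. It vanishes near both ends of the period, so test commands can be concatenated.

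Suppose that a trajectory $z$ follows the test command $(P,S)$ without failure. We claim that for $|t|\le h/4$:
\begin{itemize}
\item[(i)] $\varphi_{P',j}(z(t))=0$ unless $P'=P$ and $j\in S$;
\item[(ii)] $\varphi_{P,j}(z(t))=1$ if $j\in S$ and $|Y(t)-j\tau|\le\tau/16$.
\end{itemize}
Recall that $w_k$ depends only on $z_2,\dots,z_k$ and that the $\Delta_k$ are nondecreasing. So for large $C_*$, \eqref{eq:confine} gives $|z_1-Y|\le\tau/16$ and
\begin{equation}\label{eq:wk}
\big|w_k(z)-P'^{(k-2)}(z_1)-(V-P')^{(k-2)}(Y)\big|\le\Delta_k\qquad(P'\in\mathcal P,\ 2\le k\le n).
\end{equation}
If $\varphi_{P',j}(z)\ne0$, then $|Y-j\tau|<\tau/3$. For such $Y$ there are two cases.

If $j\notin S$, then $(V-P')^{(n-2)}(Y)\in5\tau+10\tau\Z$. By \eqref{eq:wk}, the factor with $k=n$ vanishes.

If $j\in S$, then $V=P$ near $Y$. For $P'\ne P$, the separation property and \eqref{eq:wk} make one factor vanish. For $P'=P$, all factors with $k\ge2$ equal $1$. The first factor also equals $1$ when $|Y-j\tau|\le\tau/16$. This proves (i) and (ii).

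\emph{Step 4: one word serves few plants.} Say that a word $\mu$ \emph{serves} $\xi$ in period $k$ if the following holds. For every test command there is an initial state from which the input $\mathrm{Read}_k(\mu,y_d)$ drives the plant $f_\xi$ through $I_k$ without failure.

Suppose that $\mu$ serves both $\xi$ and $\xi'$. Fix $P$, and use the test command $(P,S)$ with
\[
S=\{j:\xi_{P,j}=1,\ \xi'_{P,j}=0\}.
\]
The two plants receive the same input, and their outputs $y,\tilde y$ satisfy $|y-\tilde y|\le2\eps$. By (i), $(y-\tilde y)^{(n)}=f_\xi(z)\ge0$ for $|t|\le h/4$.

For each $j\in S$, the condition in (ii) holds on a time interval of length at least $\tau/8$. These intervals are disjoint and lie in $|t|\le h/8$. Integrating by parts $n$ times gives
\[
c_0\delta^\beta\,|S|\,\frac\tau8\le\int\chi(8t/h)\,(y-\tilde y)^{(n)}\,dt\le C\eps .
\]
Since $\delta^\beta=C_*^\beta\eps$ and $\tau|\mathcal S|\ge vh/32$, a large $C_*$ ensures $|S|\le|\mathcal S|/20$.

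Summing over $P$, and exchanging the roles of $\xi$ and $\xi'$, shows that they differ in at most $N/10$ places. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. Hence a word serves at most $2^{N/2}$ vectors $\xi$ in any given period.

\emph{Step 5: memory.} Suppose that $M\le N/4$. In each period, all words together serve at most $2^{3N/4}$ of the $2^N$ vectors. So some $\xi$ is served by no word in infinitely many periods. Take the plant $f_\xi$ and build the command period by period. In each of those periods, choose a test command on which the current word fails from every initial state. In the other periods use $y_d=0$. The maps $\mathrm{Sense}_k$ and $\mathrm{Write}_k$ played no role, so (a) follows.

\emph{Step 6: recovery time.} The word $\mu_0$ serves at most $2^{N/2}$ vectors in period $0$. For every other $\xi$, choose a test command that causes a failure in period $0$. Follow it by $y_d=0$ until period
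\[
k=\lfloor N/(8B\ell)\rfloor .
\]
The word $\mu_k$ is determined by that test command and by $r_0,\dots,r_{k-1}$. Since $|\mathcal P|\to\infty$ as $\eps\to0$, the number of test commands is at most $|\mathcal P|2^{|\mathcal S|}\le2^{N/8}$. So $\mu_k$ takes at most $2^{N/4}$ values, and these serve at most $2^{3N/4}$ vectors in period $k$.

As $2^{N/2}+2^{3N/4}<2^N$, some plant $f_\xi$ fails in period $0$ and can be made to fail again in period $k$. The two failures are at least $(k-1)h$ apart, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:online}}

The bound $|z-z_d|\le1$ follows from Lemma~\ref{lem:fb} and \eqref{eq:shadow}. A list has at most $\eps^{-C}$ candidates, and each write removes at least half of those that remain. So a list has $O(\ell)$ entries, each of $O(\ell)$ bits. Lemma~\ref{lem:plan} gives the bound on $M$. The sensor sends $O(\ell)$ bits per period.

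\emph{Residuals control the defect.} Let maneuver $i$ end at time $t_i$. Call it \emph{quiet} if $t_i\ge3\ell$ and no change occurs in $[t_i-3\ell,t_i]$. For a quiet maneuver, $\Gamma(t_i)\le C\eps^2$, and times before $t_i-2\ell$ contribute at most $C\eps^2$ to $\|d\|_{t_i}$.

On any maneuver $m\le i$ that meets $[t_i-2\ell,t_i]$, equation \eqref{eq:defect} and Lemma~\ref{lem:fb}(b) give $|d|\le C\rho_m+CE(t_m)$. Hence
\[
\|d\|_{t_i}\le C\bar\rho_i+C\theta^{-1}\|d\|_{t_i}+C\eps^2 .
\]
For large $\theta$, this and Lemma~\ref{lem:fb}(b) show that every quiet maneuver satisfies
\begin{equation}\label{eq:quiet}
\|d\|_{t_i}\le C(\bar\rho_i+\eps^2),\qquad|\hat a^+-a^*|\le\bar\rho_i/4+C\eps^2 .
\end{equation}

\emph{There are few writes.} Fix a plant, a key and a coordinate $k$. The Taylor polynomial of $a_k^*$ at $\bar p$, with rounded coefficients, is a candidate. By Lemma~\ref{lem:man} and the choice of $\alpha$, it is within $\alpha/4$ of $a_k^*$ on the cube of the key.

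At a quiet surprise we have $\bar\rho_i\le\rho_i+q$, so \eqref{eq:quiet} gives $|\hat a^+-a^*|\le\rho_i/2$. Thus $a_k^*$ lies on the reported side of $\hat a_k$, at distance at least $\alpha/2$. The Taylor candidate therefore satisfies the new inequality.

It follows that an erased list contains either an entry from a maneuver that is not quiet, or two entries whose maneuvers are separated by a change. There are at most $C'(J+1)\ell$ entries of the first kind. Each change accounts for at most one erasure of the second kind per key and coordinate. Since lists have $O(\ell)$ entries, there are at most $C'(J+1)\eps^{-\kappa}\ell^2$ writes in total.

\emph{Failures occur only near writes, changes or time $0$.} Suppose that a period is at distance more than $4\ell$ from all of these. Every maneuver $i$ that meets the period is quiet, and no surprise ends in $[t_i-3\ell,t_i]$. Over that interval,
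\[
\bar\rho_m\le\max\{\alpha,2^{-s_m}\bar\rho_{m-1}\}+q .
\]
Since $\bar\rho$ is bounded, this gives $\bar\rho_i\le\alpha+C\eps^2$. Now \eqref{eq:quiet}, Lemma~\ref{lem:fb}(a) and \eqref{eq:shadow} yield \eqref{eq:final}. For small $c$, the period therefore contains no failure. At most $C'(J+1)\eps^{-\kappa}\ell^3$ periods remain. \qed

\end{document}
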